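# A Short Convergence Proof for Modified Policy Iteration in Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Ohno and Zdrzałka that, in a finite two-person zero-sum Markov game with discount factor $\beta<1$, the modified Newton–Raphson procedure with $m$ evaluation steps converges from every starting point if $1-3\beta+\beta^{m+1}+\beta^{m+2}>0$. The proof uses only the contraction property and the triangle inequality, and it gives the exact worst-case error factor of one iteration. A two-state game shows that the condition on $\beta$ and $m$ cannot be weakened when ties may be broken arbitrarily.

## 1. Introduction and Notation

The subject of this paper is the main theorem of *Ohno and Zdrzałka* [6, Theorem 1], which gives a condition for the global convergence of modified policy iteration when both players' strategies are held fixed during evaluation. Their proof is the only one of the full statement known to us. It follows the largest and the smallest component of the residual of the optimality equation. Monotonicity and a comparison lemma for matrix games lead to two coupled recursive inequalities. The eigenvalues of the resulting matrix are then computed, and a limiting argument passes from the residual to the error.

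In Section 3 we estimate the error itself, by one chain of inequalities, and all of these steps disappear. We also show that the estimate is attained. Section 4 treats the second theorem of [6], on the algorithm of *Van der Wal* [9]. The argument there combines two known ideas and is included for completeness.

The game has states $S=\{1,\dots,N\}$. In state $i$, players $P_1$ and $P_2$ select actions $k$ and $l$ from finite sets. Then $P_2$ pays $r_i^{kl}$ to $P_1$, and the next state is $j$ with probability $p_{ij}^{kl}$. The discount factor is $\beta\in[0,1)$. Stationary strategies $f$ of $P_1$ and $g$ of $P_2$ prescribe action probabilities $x^i_k$ and $y^i_l$ in each state $i$. We put $e=(1,\dots,1)$ and $\|v\|=\max_i|v(i)|$. Inequalities, maxima and minima of vectors are componentwise.

## 2. Algorithms for Discounted Markov Games

We keep the notation of [6, 9]. For $v\in R^N$, let

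$$(L(f,g)v)(i)=\sum_{k,l}x_k^i y_l^i\Big(r_i^{kl}+\beta\sum_{j}p_{ij}^{kl}v(j)\Big),$$

$$U_fv=\min_g L(f,g)v,\qquad U_gv=\max_f L(f,g)v,\qquad Uv=\max_f\min_g L(f,g)v.$$

By the minimax theorem for matrix games, the sets

$$X(v)=\{f:U_fv=Uv\},\qquad Y(v)=\{g:U_gv=Uv\}$$

are nonempty. We need two standard facts.

**(i)** *If $T=L(f,g)$ or $T=U$, then $\|Tv-Tw\|\le\beta\|v-w\|$.*

Indeed, the definition gives $L(f,g)v\le L(f,g)w+\beta\|v-w\|e$. Taking $\max_f\min_g$ preserves this inequality, and $v$ and $w$ may be interchanged.

**(ii)** *If $(f,g)\in X(v)\times Y(v)$, then $L(f,g)v=Uv$.*

Indeed, $Uv=U_fv\le L(f,g)v\le U_gv=Uv$.

By (i), $U$ has a unique fixed point $v_\beta$. It is the value of the game (*Shapley* [8]). Convergence of an algorithm means that $v_n\to v_\beta$ for all admissible choices of the strategies.

### a) Successive Approximation

Shapley's iteration is $v_{n+1}=Uv_n$. It converges by (i).

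### b) Policy Iteration Method

**Algorithm A.** Choose $g\in Y(v_n)$ and let $v_{n+1}$ be the fixed point of $U_g$.

**Algorithm B.** Choose $(f,g)\in X(v_n)\times Y(v_n)$ and let $v_{n+1}$ be the fixed point of $L(f,g)$.

Algorithm A goes back to *Hoffman and Karp* [5]. Algorithm B is the Newton–Raphson procedure of *Pollatschek and Avi-Itzhak* [7]. It can cycle [9], but it converges if $\beta<1/3$ [6]. A safeguarded variant has been studied by *Badger, Huang and Petrik* [1].

The threshold $1/3$ and error factors of the form $2\rho/(1-\rho)$ also occur for Newton's method on piecewise linear equations; see *Griewank, Bernt, Radons and Streubel* [4, Proposition 5.2] and *Bello Cruz, Ferreira and Prudente* [2, Theorem 2]. These authors estimate the error directly, through the inverses of generalized Jacobians. The cited results do not treat the $m$-step iteration below.

### c) Modified Policy Iteration Method

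Fix an integer $m\ge1$.

**Algorithm A′.** Choose $g\in Y(v_n)$ and put $v_{n+1}=U_g^m\,Uv_n$.

**Algorithm B′.** Choose $(f,g)\in X(v_n)\times Y(v_n)$ and put $v_{n+1}=L(f,g)^m\,Uv_n$.

Algorithm A′ is due to Van der Wal [9], and algorithm B′ to Ohno and Zdrzałka [6].

The approach closest to ours is that of *Winnicki and Srikant* [10], who precede each iteration of B′ by $H-1$ applications of $U$. They too bound the distance to $v_\beta$ without using monotonicity. In our notation, the error factor in their Theorem 1 is

$$\beta^{H-1}\Big(1+\frac{(1+\beta^{m+1})(1+\beta)}{1-\beta}\Big). \tag{1}$$

For algorithm B′ itself, $H=1$ and (1) exceeds one, so that bound does not yield the theorem of [6].

## 3. Modified Policy Iteration Method: Algorithm B′

Put

$$\lambda_m=\beta+(1+\beta)(\beta+\beta^2+\dots+\beta^m).$$

**THEOREM 1.** *Every iteration of algorithm B′ satisfies*

$$\|v_{n+1}-v_\beta\|\le\lambda_m\|v_n-v_\beta\|. \tag{2}$$

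*In particular, the algorithm converges for every $v_0$ provided that*

$$1-3\beta+\beta^{m+1}+\beta^{m+2}>0. \tag{3}$$

**Proof:** Write $v=v_n$ and $d=\|v-v_\beta\|$, and let $L=L(f,g)$ be the operator chosen at $v$. Since $Lv=Uv$, we have $v_{n+1}=L^{m+1}v$ and $\|Lv-v_\beta\|=\|Uv-Uv_\beta\|\le\beta d$. Hence $\|Lv-v\|\le(1+\beta)d$, and

$$\|L^{m+1}v-v_\beta\|\le\|Lv-v_\beta\|+\sum_{k=1}^m\|L^{k+1}v-L^kv\|\le\beta d+\sum_{k=1}^m\beta^k(1+\beta)d=\lambda_m d. \tag{4}$$

The left side of (3) equals $(1-\beta)(1-\lambda_m)$, so (3) says that $\lambda_m<1$. ■

**COROLLARY.** *Algorithm B satisfies (2) with the factor $\lambda_\infty=2\beta/(1-\beta)$. It therefore converges for every $v_0$ if $\beta<1/3$.*

**Proof:** Let $m\to\infty$ in (4). By (i), $L^{m+1}v$ tends to the fixed point of $L$. ■

This completes the proof of the main theorem of [6] and of its corollary.

Ohno and Zdrzałka [6, Section 5] suggested that both conditions might be too strong. The following example shows that, as conditions on $\beta$ and $m$ alone, they are exact. The game has two states with the same data, shown in Table 1. Its transitions are deterministic.

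*Table 1. Reward and transition in either state.*

| | $l=1$ | $l=2$ |
|---|---|---|
| $k=1$ | $-1$, stay | $-1$, stay |
| $k=2$ | $0$, go to the other state | $1$, stay |

**PROPOSITION.** *Let $0<\beta<1$ and $1\le m\le\infty$. Apply algorithm B′ (algorithm B if $m=\infty$) to the game of Table 1.*

*(a) For some $v_0\ne v_\beta$ and some admissible choice of strategies, the first iteration gives equality in (2).*

*(b) If $\lambda_m\ge1$, then for some $v_0$ and some admissible choices the iterates alternate between two distinct points. If $\lambda_m>1$, they do so from this $v_0$ for all admissible choices.*

**Proof:** Let $z=(1,-1)$ and let $v$ be a multiple of $z$. In a state with $v(i)=s$, the number $(Uv)(i)$ is the value of the matrix game

$$\begin{bmatrix}\beta s-1&\beta s-1\\-\beta s&\beta s+1\end{bmatrix}.$$

For $s=0$ this value is $0$, so $v_\beta=0$. The entry $(1,1)$ is a saddle point if $2\beta s\ge1$, and the entry $(2,2)$ is one if $2\beta s\le-1$. Thus, when $2\beta t\ge1$, the algorithm may choose at $v=\pm tz$ the operator

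$$Lw=\beta w\mp z.$$

When $2\beta t>1$, this operator is forced. In the state with $s=t$, the only optimal strategy of $P_1$ is row 1, where the action of $P_2$ affects neither reward nor transition. In the state with $s=-t$, the only optimal strategies are row 2 and column 2.

Put $\sigma=\sum_{k=0}^m\beta^k$, and read $\beta^{m+1}$ as $0$ if $m=\infty$. Then $\lambda_m=2\beta\sigma-\beta^{m+1}$, and one iteration maps

$$\pm tz\ \longmapsto\ \mp(\sigma-\beta^{m+1}t)z\qquad(2\beta t\ge1). \tag{5}$$

For $t=1/(2\beta)$, the image of $tz$ is $-\lambda_m tz$, which proves (a). For $t=\sigma/(1+\beta^{m+1})$, we have

$$\sigma-\beta^{m+1}t=t,\qquad 2\beta t-1=\frac{\lambda_m-1}{1+\beta^{m+1}}.$$

So if $\lambda_m\ge1$, then (5) applies and interchanges $tz$ and $-tz$. If $\lambda_m>1$, both steps are forced. This proves (b). ■

For instance, with $m=1$ and $\beta=1/2$, the iterates starting from $(6/5,-6/5)$ change sign at every iteration. The critical discount factor is $\sqrt2-1$ for $m=1$, and it decreases to $1/3$ as $m\to\infty$.

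## 4. Modified Policy Iteration Method: Algorithm A′

Van der Wal [9] proved that algorithm A′ converges when $Uv_0\le v_0$, and Ohno and Zdrzałka [6, Theorem 2] removed this assumption. The general case reduces to the special one when a constant vector is added to $v_0$. This device is known for Markov decision processes; see the treatment of modified policy iteration by *Bertsekas* [3]. We give both parts of the argument.

**THEOREM 2.** *Algorithm A′ converges for every $\beta\in[0,1)$, every integer $m\ge1$ and every $v_0$.*

**Proof:** By their definitions, the operators $T=U$ and $T=U_g$ are monotone and satisfy $T(v+ce)=Tv+\beta ce$ for real $c$. Also $Uv\le U_gv$ for all $v$ and $g$. Put

$$c=\frac{\|Uv_0-v_0\|}{1-\beta},\qquad u_n=v_n+\beta^{n(m+1)}ce.$$

Then $Uu_0\le u_0$. If $g$ is the strategy chosen at $v_n$, then $U_gu_n=Uu_n$ and $u_{n+1}=U_g^{m+1}u_n$.

Suppose that $Uu_n\le u_n$. By monotonicity, $U_g^ku_n$ is nonincreasing in $k$, and so

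$$Uu_{n+1}\le U_gu_{n+1}\le u_{n+1}\le U_gu_n=Uu_n.$$

By induction, $u_{n+1}\le Uu_n\le u_n$ for all $n$. Consequently

$$v_\beta=\lim_{k\to\infty}U^ku_n\le u_n\le U^nu_0.$$

Since $U^nu_0\to v_\beta$ and $u_n-v_n\to0$, we obtain $v_n\to v_\beta$. ■

## 5. Remarks

Telescoping along the sequence $L^kv$ already appears in [6]. The simplification comes from measuring distances from $v_\beta$. The operator $U$ then never has to be estimated at the new point $v_{n+1}$, and one number replaces the two residual bounds.

The proof of Theorem 1 uses neither order nor linearity. It holds in any metric space for a $\beta$-contraction $U$ with a fixed point, provided that each iteration uses a $\beta$-contraction $L$ with $Lv_n=Uv_n$. In particular, it covers transition probabilities whose sums are at most one. Since $\lambda_m$ is nondecreasing in $m$, it also covers a varying number $m_n\le m$ of evaluation steps when $m$ satisfies (3).

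For the algorithm of Winnicki and Srikant, we may apply (4) with $v=U^{H-1}v_n$. This replaces the factor (1) by $\beta^{H-1}\lambda_m$, which is at most $2\beta^H/(1-\beta)$.

The Proposition concerns the worst case over all games. In a particular game, algorithm B′ may converge although (3) fails, as the numerical example in [6] illustrates.
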